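# Decentralized Matrix Sensing: A Short Proof via the Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Maros and Scutari proved that a decentralized gradient method, started at a small random point, recovers a low-rank positive semidefinite matrix from linear measurements scattered over a network. We give a short, self-contained proof of their theorem. It rests on an exact identity: up to a contraction acting on the right, every iteration of the run is a step of a perturbed power method. One scalar inequality then replaces the tracking of signal and noise subspaces, and no perturbation theory for singular vectors is needed. The same argument weakens the conditions on the measurements, the stepsize, and the network.

## 1 Introduction

Matrix sensing asks for a low-rank matrix, given a few linear measurements of it. In the decentralized version, $m$ agents hold $N=mn$ measurements of a positive semidefinite matrix $\bar Z^\star=\bar X\bar X^\top$, where $\bar X\in\mathbb R^{d\times r^\star}$ has rank $r^\star$. The measurements are split into sets $\mathcal D_1,\dots,\mathcal D_m$ of size $n$. Agent $i$ knows the symmetric matrices $A_j$ and the values $y_j=\langle A_j,\bar Z^\star\rangle$ for $j\in\mathcal D_i$, and has the loss
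$$f_i(\bar U)=\frac1{4n}\sum_{j\in\mathcal D_i}\big(y_j-\langle A_j,\bar U\bar U^\top\rangle\big)^2,\qquad \bar U\in\mathbb R^{d\times r}.$$
Using gossip weights $W=[w_{ij}]$, the agents run
$$\bar U_i^{t+1/2}=\sum_{j}w_{ij}\bar U_j^t-\alpha\nabla f_i\Big(\sum_jw_{ij}\bar U_j^t\Big),\qquad \bar U_i^{t+1}=\sum_jw_{ij}\bar U_j^{t+1/2}.\tag{1}$$
Maros and Scutari [1] showed that, despite the overparametrization $r\ge2r^\star$, this method reaches an error polynomially small in the size of the initialization, after logarithmically many iterations. Our aim is an elementary proof of that result.

### 1.1 Related works

• **The decentralized analysis:** The only proof we know is that of [1], which adapts the centralized analysis of Stöger and Soltanolkotabi [2] and defers several lemmas to it. Both split each iterate along a singular basis that changes with time. They follow the signal size, the noise size, a principal angle, and the norm of the iterate, and must also control the rotation of the basis. We retain two of their devices: a brief initial comparison with a linear iteration, and a splitting of the residual when the restricted isometry property (RIP) is applied.

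• **Other centralized analyses:** Li, Ma, and Zhang [3] treat $r=d$ using an adaptive subspace. They point out that the cubic term of the population gradient acts as a contraction on the right. Wind [4] collects measurement and discretization errors into one perturbation, as we do. His proof covers asymmetric matrices, maintains eight bounds in its first phase, and essentially requires $r\gtrsim d$. Ma, Liang, and Fattahi [5] simplify the analysis for a different algorithm, which injects perturbations.

• **Riccati equations and power methods:** With full observations, gradient flow solves a matrix Riccati equation, whose linearization is classical; see [6, 7], and [8] for a discrete version. Our key identity is a factored form of this linearization. Our cone inequality is a variant of the angle estimate for the noisy power method [9]; see also the signal-to-noise argument in [10].

### 1.2 Major contributions

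• **Convergence analysis:** We derive the theorem of [1] from four short lemmas. Beyond basic linear algebra, the only imported result is the standard tail bound for the singular values of a Gaussian matrix. The network is handled once, in Sec. 2.3, and consensus errors are never tracked.

• **Guarantees:** Let $\kappa$ be the condition number of $\bar X$. The proof needs only $\kappa^{-2}$ in the bounds on the RIP constant and the stepsize, where [1, 2] need $\kappa^{-4}$. The required mixing rate scales as $m^{-3/2}$ instead of $m^{-6}$.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$-th largest singular value. Set $\operatorname{sym}(D)=(D+D^\top)/2$ and $\kappa=\|\bar X\|/\sigma_{r^\star}(\bar X)$. The matrix $U^t\in\mathbb R^{md\times r}$ stacks the $\bar U_i^t$, and
$$Z^\star=1_m1_m^\top\otimes\bar Z^\star,\qquad\mathcal W=W\otimes I_d,\qquad\mathcal J=\tfrac1m1_m1_m^\top\otimes I_d .$$

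### 2.2 Basic definitions and assumptions

**Definition 1** (RIP). The map $\bar{\mathcal A}(D)=N^{-1/2}(\langle A_j,D\rangle)_{j\le N}$ has the $(\delta,s)$-RIP if $\big|\|\bar{\mathcal A}(D)\|^2-\|D\|_F^2\big|\le\delta\|D\|_F^2$ for all symmetric $D$ of rank at most $s$.

**Assumption 1.** $W=W^\top$ and $W1_m=1_m$. We set $\rho=\|W-1_m1_m^\top/m\|$.

The further conditions placed on $W$ in [1] will not be needed.

**Assumption 2.** $U^0=\mu\sqrt{m/r}\;\Xi$, where $\mu>0$ and $\Xi\in\mathbb R^{md\times r}$ has i.i.d. standard Gaussian entries. We set $\bar\mu=\mu/\|\bar X\|$.

This is the initialization of [1], where $\mathcal N(0,\sqrt{m/r})$ specifies the standard deviation (see Appendix E.5 there).

### 2.3 Augmented mapping and its near-isometry

Let $w_i$ be the $i$-th column of $W$, and put
$$L_i=\sqrt m\,w_i^\top\otimes I_d,\qquad L=m^{-1/2}1_m^\top\otimes I_d,\qquad Z=L^\top\bar Z^\star L=Z^\star/m .$$
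Then $L^\top L=\mathcal J$, $LL^\top=L_iL^\top=I_d$, and $\frac1m\sum_iL_i^\top L_i=\mathcal W^2$.

The agents start from independent points, so we rescale their initial disagreement. Let $T_0=\mathcal J+\sqrt m\,(I-\mathcal J)$ and $T_t=I$ for $t\ge1$, and define
$$V_t=T_t^{-1}U^t/\sqrt m,\qquad M_t=V_tV_t^\top,\qquad\Delta_t=Z-M_t,\qquad L_{i,t}=L_iT_t,\qquad K_t=\mathcal W^2T_t .$$
We have $\sum_jw_{ij}\bar U_j^t=L_{i,t}V_t$, $L_{i,t}ZL_{i,t}^\top=\bar Z^\star$, and $V_{t+1}=\frac1m\sum_iL_i^\top\bar U_i^{t+1/2}$. Hence (1) becomes
$$V_{t+1}=\big(K_t+\alpha\mathcal H_t(\Delta_t)\big)V_t,\qquad \mathcal H_t(D):=\frac1N\sum_{i}\sum_{j\in\mathcal D_i}\langle A_j,L_{i,t}DL_{i,t}^\top\rangle\,L_i^\top A_jL_{i,t}.\tag{2}$$
For $t\ge1$, the relative error is
$$\operatorname{err}_t:=\frac{\|U^t(U^t)^\top-Z^\star\|_F}{\|Z^\star\|}=\frac{\|\Delta_t\|_F}{\|\bar X\|^2}.$$

**Lemma 1.** *Suppose that Assumption 1 holds with $m^{3/2}\rho\le1/10$, and that $\bar{\mathcal A}$ has the $(\delta,2r^\star+2)$-RIP with $\delta\le1$. Then $0\preceq K_t\preceq I$, $K_tZ=Z$, and every symmetric $D$ satisfies*
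$$\|\mathcal H_t(D)-K_tDK_t\|\le\eta\Big\lceil\frac{\operatorname{rank}D}{r^\star}\Big\rceil\|D\|,\qquad\eta:=\sqrt{r^\star}\,(\delta+16m^{3/2}\rho).\tag{3}$$

## 3 Main Results

**Theorem 1** ([1, Theorem 1]). *There are universal constants $c,C,c_1,c_2>0$ with the following property. Let Assumptions 1 and 2 hold, let $2r^\star\le r\le d$, and let $\bar{\mathcal A}$ have the $(\delta,4(r^\star+1))$-RIP. Suppose that*
$$\delta\le\frac{c}{\kappa^4\sqrt{r^\star}},\qquad0<\alpha\le\frac c{\kappa^4\|\bar X\|^2},\qquad\rho\le\frac{c\,\delta^2}{m^6\kappa^4r^\star},\tag{4}$$
$$\bar\mu^2\le c\min\bigg\{\frac{\sqrt{rm}}{d\sqrt d\,\kappa^9},\ \frac{\sqrt r}{d\sqrt d}\Big(\kappa^2\sqrt{d/r}\Big)^{-96\kappa^2}\bigg\}.\tag{5}$$
*Then there is an iteration*
$$\hat t\le\frac C{\alpha\sigma_{r^\star}^2(\bar X)}\bigg(\ln\Big(\kappa^2\sqrt{\tfrac dr}\Big)+\ln\frac{\sigma_{r^\star}(\bar X)}\mu+\ln\Big(\max\Big\{1,\frac{\kappa r^\star}{r-r^\star}\Big\}\frac{\|\bar X\|}\mu\Big)\bigg)\tag{6}$$
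*at which, with probability at least $1-c_1e^{-c_2r}$,*
$$\operatorname{err}_{\hat t}\le C(r-r^\star)^{7/8}(r^\star)^{1/8}\,\bar\mu^{21/16}\big(\kappa^2d/r\big)^{21/16}.\tag{7}$$

• *On the statement:* We have made two conventions of [1] explicit. First, (5) is printed there with $\mu$ in place of $\bar\mu$; the missing scale factor appears in [1, Lemma 8]. Second, we state the restriction $r\le d$, which the Gaussian estimates in [1, Appendix E.5] presuppose up to a constant. Some such conventions are necessary: without them, the right side of (6) becomes negative as $\|\bar X\|\to0$ or $r\to\infty$.

We obtain Theorem 1 from a stronger statement, whose constants are not optimized.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $2r^\star\le r\le d$, and let $\bar{\mathcal A}$ have the $(\delta,2r^\star+2)$-RIP. With $\eta$ as in (3), suppose that*
$$\eta\le10^{-5}\kappa^{-2},\qquad0<\alpha\|\bar X\|^2\le10^{-5}\kappa^{-2},\qquad\bar\mu^2\le d^{-1}\big(40\sqrt{d/r}\big)^{-32\kappa^2}.\tag{8}$$
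*Put $\nu=50\,d\bar\mu^{3/2}/r^\star$. Let $\hat t=\big\lceil34\ln(1/\bar\mu)/(\alpha\sigma_{r^\star}^2(\bar X))\big\rceil$ if $\nu\le1$, and $\hat t=1$ otherwise. Then, with probability at least $1-3e^{-r/1250}$,*
$$\operatorname{err}_{\hat t}\le6\sqrt{r^\star}\,\min\{\nu,1\}.$$

• *On the case $\nu>1$:* Here (7) promises no more than the zero matrix achieves. We include this case to cover the whole range (5).

• *On the case $r>d$:* Theorem 2 and its proof remain valid with $d$ replaced by $r$ in all bounds.

### 3.1 Sketch of the proof of Theorem 2

Drop the index $t$ and write $R=\mathcal H(\Delta)=K\Delta K+E$. The key identity is
$$V_{t+1}\underbrace{(I+\alpha V^\top KV)}_{=:G_t}=(K+\alpha R)(I+\alpha MK)V=\underbrace{(K+\alpha Z+\alpha E+\alpha^2RMK)}_{=:B_t}V.\tag{9}$$
It holds because $R+KMK=Z+E$. The matrix $B_t$ is close to the power-method matrix $K+\alpha Z$, even after the iterate has reached full size. The cubic term has moved into $G_t\succeq I$.

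**Phase I (growth):** Let $P$ be the orthogonal projector onto the range of $Z$, let $P_\perp=I-P$, and set
$$g(v)=\|P_\perp v\|-\|Pv\|.$$
The matrix $B_t$ barely increases $g$, and $G_t^{-1}$ is a contraction. So the inequality $g(V_tx)\le k\|x\|$ persists with a slowly growing $k$. Moreover, if $x_{t+1}=G_tx_t$, then $v_t=V_tx_t$ obeys $v_{t+1}=B_tv_t$. Comparing $\|v_t\|$ with $\|x_t\|$ shows that $\sigma_{r^\star}(PV_t)$ reaches the order of $\sigma_{r^\star}(\bar X)$ and stays there.

**Phase II (contraction):** From then on, the weighted error
$$\theta_t=\|\Omega\Delta_tP\|,\qquad\Omega=P+\sqrt2\,P_\perp,$$
contracts to a small floor. The weight $\sqrt2$ makes the coefficients in its recursion symmetric, so no estimate of an angle is needed.

## References

[1] M. Maros and G. Scutari. Decentralized matrix sensing: Statistical guarantees and fast convergence. NeurIPS, 2023.

[2] D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. NeurIPS, 2021.

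[3] Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.

[4] J. S. Wind. Implicit regularization makes overparameterized asymmetric matrix sensing robust to perturbations. arXiv:2309.01796.

[5] J. Ma, G. Liang, and S. Fattahi. Understanding the implicit regularization of gradient descent in over-parameterized models. arXiv:2505.17304.

[6] T. Ye and S. S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289.

[7] H. Min and R. Vidal. Understanding incremental learning with closed-form solution to gradient flow on overparameterized matrix factorization. arXiv:2508.20344.

[8] G. Ben Arous, M. A. Erdogdu, N. M. Vural, and D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. arXiv:2508.03688.

[9] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.

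[10] H. Chen, X. Chen, M. Elmasri, and Q. Sun. Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206.

[11] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[12] E. J. Candès. The restricted isometry property and its implications for compressed sensing. *C. R. Math.* 346, 2008.

# Supplementary Material

## A Preliminaries: On a Single Iteration

Appendices A, B, and D.2–D.4 assume the hypotheses of Theorem 2. Dividing $\bar X$ and the iterates by $\|\bar X\|$, and multiplying $\alpha$ by $\|\bar X\|^2$, we may take $\|\bar X\|=1$ and $\mu=\bar\mu$. Put
$$\lambda=\kappa^{-2},\qquad\gamma=\alpha\lambda,\qquad\varepsilon=10^{-3},\qquad q=\lceil r/r^\star\rceil\ge2 .$$
The nonzero eigenvalues of $Z$ lie in $[\lambda,1]$, and (8) gives $\alpha^2,\alpha\eta\le10^{-5}\gamma$. By Lemma 1, $K_tP=PK_t=P$.

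Call $B$ a *power step* if $\|B-K_t-\alpha Z\|\le\varepsilon\gamma$ for some $t$. Such a matrix has $\|B\|\le1+2\alpha$. Define the cone
$$\mathcal C=\{v:g(v)\le\|Pv\|\}=\{v:\|P_\perp v\|\le2\|Pv\|\}.$$
For $k\geq0$, call $V$ *$k$-confined* if $\|V\|\le2$ and $g(Vx)\le k\|x\|$ for all $x\in\mathbb R^r$. The following lemmas use the notation of Sec. 3.1 and are proved in Appendix D.

**Lemma 2.** *Let $B$ be a power step.*

*(i) For every $v$, $g(Bv)\le(1+2\varepsilon\gamma)g(v)$.*

*(ii) If $v\in\mathcal C$, then $Bv\in\mathcal C$ and $\|PBv\|\ge e^{\gamma/2}\|Pv\|$.*

**Lemma 3.** *Let $V_t$ be $k$-confined, with $qk^2\le1$. Then:*

*(i) $\|E_t\|\le2\eta(\|\Delta_t\|+qk^2)$, $\ \|\Delta_t\|_F\le2\sqrt{r^\star}(\|\Delta_t\|+qk^2)$, and $\|R_t\|\le5$.*

*(ii) $B_t$ is a power step, and $\|x\|^2\le\|G_tx\|^2\le\|x\|^2+3\alpha\|V_tx\|^2$ for all $x$.*

*(iii) $V_{t+1}$ is $(1+2\varepsilon\gamma)k$-confined.*

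**Lemma 4.** *Under the hypothesis of Lemma 3:*

*(i) $\|\Delta_t\|\le4\theta_t+k^2$.*

*(ii) If $\sigma_{r^\star}^2(PV_t)\ge\lambda/16$, then $\theta_{t+1}\le(1-\gamma/20)\theta_t+\gamma qk^2/80$.*

## B Proof of Theorem 2

Set
$$\Gamma=40\sqrt{d/r},\qquad\ell=\ln(1/\mu),\qquad k_t=(1+2\varepsilon\gamma)^t\,\mu\Gamma/8,\qquad t_0=\lceil4\gamma^{-1}\ln\Gamma\rceil,\qquad t_1=\lceil3\ell/\gamma\rceil .$$
By (8),
$$rk_0^2=25d\mu^2\le\Gamma^{-31\kappa^2},\qquad t_0\le5\gamma^{-1}\ln\Gamma\le t_1\le4\ell/\gamma.\tag{10}$$

### B.1 Phase I

**Step 1 (the random initialization).** By (3), the deterministic matrices $B_t^\circ=K_t+\alpha\mathcal H_t(Z)$ are power steps. Let $\Phi_t=B_{t-1}^\circ\cdots B_0^\circ$. The range of $P$ lies in $\mathcal C$ and is fixed pointwise by $T_0$. By Lemma 2(ii), the matrix $P\Phi_{t_0}T_0^{-1}$ therefore has rank $r^\star$, and its nonzero singular values are at least $e^{\gamma t_0/2}$. Let the columns of $Q$ be an orthonormal basis of its row space.

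For an $a\times b$ standard Gaussian matrix with $a\ge b$, and any $s>0$, each of the bounds
$$\sigma_1\le\sqrt a+\sqrt b+s,\qquad\sigma_b\ge\sqrt a-\sqrt b-s$$
fails with probability at most $e^{-s^2/2}$ [11, Theorem II.13]. Apply this with $s=\sqrt r/25$ to $L\Xi$, $\Xi$, and $\Xi^\top Q$. With probability at least $1-3e^{-r/1250}$,
$$\|T_0^{-1}\Xi\|\le\|L\Xi\|+m^{-1/2}\|\Xi\|\le5\sqrt d,\qquad\sigma_{r^\star}(Q^\top\Xi)\ge\sqrt r/4 .$$
Since $V_0=\mu r^{-1/2}T_0^{-1}\Xi$, this gives
$$\|V_0\|\le k_0,\qquad\sigma_{r^\star}(P\Phi_{t_0}V_0)\ge\tfrac\mu4e^{\gamma t_0/2}.\tag{11}$$
We work on this event from now on.

**Step 2 (confinement).** By (10) and (11), $V_0$ is $k_0$-confined and $qk_0^2\le1$. Lemma 3(ii) and (9) give $\|V_1\|\le2k_0$, so $\|\Delta_1\|_F\le\sqrt{r^\star}+4\sqrt r\,k_0^2\le5\sqrt{r^\star}$. This settles the case $\nu>1$.

Assume henceforth that $\nu\le1$. For $t\le\hat t\le35\ell/\gamma$,
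$$qk_t^2\le\frac{2r}{r^\star}\,k_0^2\,e^{140\varepsilon\ell}=\frac{50d}{r^\star}\,\mu^{1.86}\le\nu\le1 .$$
By induction with Lemma 3 and (9), for all $t\le\hat t$ the iterate $V_t$ is $k_t$-confined, $B_t$ is a power step, and $\|V_t\|\le(1+2\alpha)^tk_0$.

**Step 3 (entering the cone).** By (2), $V_{t+1}=B_t^\circ V_t-\alpha\mathcal H_t(M_t)V_t$. By (3), $\|\mathcal H_t(M_t)\|\le(1+q\eta)\|V_t\|^2\le r\|V_t\|^2$. Thus $\xi_t=\|V_t-\Phi_tV_0\|$ satisfies $\xi_0=0$ and
$$\xi_{t+1}\le(1+2\alpha)\xi_t+\alpha rk_0^3(1+2\alpha)^{3t}.$$
By induction, $\xi_t\le rk_0^3(1+2\alpha)^{3t}$. Then (10) yields $\xi_{t_0}\le rk_0^3\,\Gamma^{30\kappa^2}\le k_0/\Gamma=\mu/8$. Using (11) and $e^{\gamma t_0/4}\ge\Gamma$, we get
$$\sigma_{r^\star}(PV_{t_0})\ge\tfrac\mu8e^{\gamma t_0/2}\ge k_0e^{\gamma t_0/4}\ge k_{t_0}.\tag{12}$$

**Step 4 (growth).** Take $x_{t_0}$ in the $r^\star$-dimensional row space of $PV_{t_0}$. For $t\ge t_0$, set $x_{t+1}=G_tx_t$ and $v_t=V_tx_t$. By (9), $v_{t+1}=B_tv_t$. By (12),
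$$g(v_{t_0})\le k_{t_0}\|x_{t_0}\|\le\|Pv_{t_0}\|,$$
so $v_{t_0}\in\mathcal C$. For $t_0\le s\le t\le\hat t$, Lemma 2(ii) now gives
$$\|v_s\|^2\le5\|Pv_s\|^2\le5e^{-\gamma(t-s)}\|Pv_t\|^2 .$$
Combining this with Lemma 3(ii), (12), and $\sum_{j\ge1}e^{-\gamma j}\le1/\gamma$, we obtain
$$\|x_t\|^2\le\|x_{t_0}\|^2+3\alpha\sum_{s=t_0}^{t-1}\|v_s\|^2\le\Big(\frac{64}{\mu^2}e^{-\gamma t}+\frac{15}\lambda\Big)\|PV_tx_t\|^2 .$$
For $t\ge t_1$, the first term in the parentheses is at most $64\mu\le1/\lambda$. The $G_s$ are invertible, so $x_t$ ranges over a subspace of dimension $r^\star$. Hence
$$\sigma_{r^\star}^2(PV_t)\ge\lambda/16\qquad\text{for }t_1\le t\le\hat t.\tag{13}$$

### B.2 Phase II

By (13) and Lemma 4(ii),
$$\theta_{t+1}-\nu/4\le(1-\gamma/20)(\theta_t-\nu/4)\qquad\text{for }t_1\le t<\hat t.$$
We have $\theta_{t_1}\le\sqrt2\,\|\Delta_{t_1}\|\le6$, $\hat t-t_1\ge30\ell/\gamma$, and $\mu^{3/2}\le\nu/100$. Therefore
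$$\theta_{\hat t}\le6\mu^{3/2}+\nu/4\le\nu/3 .$$
Since $k_{\hat t}^2\le\nu/2$, Lemma 4(i) gives $\|\Delta_{\hat t}\|\le2\nu$. Lemma 3(i) then gives $\|\Delta_{\hat t}\|_F\le6\sqrt{r^\star}\,\nu$. ∎

## C Proof of Theorem 1

Take $c=40^{-128}$. Then (4) implies the first two conditions in (8). For $x=\kappa^2\ge1$ we have $(40/x^3)^{32x}\le40^{128}$, because the base is below $1$ when $x\ge4$. So (5) and $r\le d$ give the third condition:
$$\bar\mu^2\le c\,d^{-1}\big(x\sqrt{d/r}\big)^{-96x}\le d^{-1}\big(40\sqrt{d/r}\big)^{-32x}.$$

Theorem 2 therefore applies. In (6), the first two logarithms sum to $\ln(\kappa\sqrt{d/r}/\bar\mu)\ge\ln(1/\bar\mu)$, and the third is positive. Thus (6) holds for any $C\ge35$. Finally, $\min\{\nu,1\}\le\nu^{7/8}$ and $r\le2(r-r^\star)$, so
$$\operatorname{err}_{\hat t}\le300\,d^{7/8}\bar\mu^{21/16}\le600\,(r-r^\star)^{7/8}(d/r)^{7/8}\,\bar\mu^{21/16}.$$
This implies (7) with $C=600$. ∎

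## D Proofs of the Intermediate Results

We omit the index $t$ where no confusion can arise.

### D.1 Proof of Lemma 1

Let $\beta=m^{3/2}\rho$. The matrix $K_t-\mathcal J$ equals $(\mathcal W-\mathcal J)^2$, multiplied by $\sqrt m$ if $t=0$. It is positive semidefinite, vanishes on the range of $\mathcal J$, and has norm at most $\beta$. This proves the claims on $K_t$. Likewise, $\|L_i-L\|\le\sqrt m\rho$ and $L_{i,0}-L=\sqrt m(L_i-L)$, so $\|L_{i,t}-L\|\le m\rho$ for all $t$.

First let $\operatorname{rank}D\le r^\star$ and $\|D\|_F=1$, and let $u,v$ be unit vectors. Then $u^\top\mathcal H_t(D)v=\langle p,p'\rangle$, where $p,p'\in\mathbb R^N$ agree on the coordinates $\mathcal D_i$ with
$$\bar{\mathcal A}(L_{i,t}DL_{i,t}^\top)\qquad\text{and}\qquad\bar{\mathcal A}\big(\operatorname{sym}(L_iuv^\top L_{i,t}^\top)\big),$$
respectively. Replace these two arguments by $Y=LDL^\top$ and $Y'=\operatorname{sym}(Luv^\top L^\top)$, which have Frobenius norm at most $1$. Each argument changes by a symmetric matrix of rank at most $2r^\star+2$ and Frobenius norm at most $3m\rho$.

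Apply the RIP to each change and sum squares over the $m$ agents. This shows that $p$ and $p'$ lie within $3\sqrt2\beta$ of $\bar{\mathcal A}(Y)$ and $\bar{\mathcal A}(Y')$, whose norms are at most $\sqrt2$. Hence
$$|\langle p,p'\rangle-\langle\bar{\mathcal A}(Y),\bar{\mathcal A}(Y')\rangle|\le12\beta+18\beta^2\le14\beta .$$
By the RIP for $Y\pm Y'$ and polarization, as in [12], $\langle\bar{\mathcal A}(Y),\bar{\mathcal A}(Y')\rangle$ is within $\delta$ of $\langle Y,Y'\rangle=u^\top\mathcal JD\mathcal Jv$. The latter is within $2\beta$ of $u^\top K_tDK_tv$. Thus $\|\mathcal H_t(D)-K_tDK_t\|\le\delta+16\beta$.

A general symmetric $D$ splits spectrally into $\lceil\operatorname{rank}D/r^\star\rceil$ pieces, each of rank at most $r^\star$ and Frobenius norm at most $\sqrt{r^\star}\|D\|$. Summing over the pieces gives (3). ∎

### D.2 Proof of Lemma 2

Let $a=\|Pv\|$ and $b=\|P_\perp v\|$. Since $P(K+\alpha Z)=(I+\alpha Z)P$ and $P_\perp(K+\alpha Z)=KP_\perp$,
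$$\|PBv\|\ge(1+\gamma)a-\varepsilon\gamma(a+b),\qquad\|P_\perp Bv\|\le b+\varepsilon\gamma(a+b).$$
Subtracting, and using $4\varepsilon\le1$, gives (i). If $v\in\mathcal C$, the first bound gives $\|PBv\|\ge(1+\gamma-3\varepsilon\gamma)a\ge e^{\gamma/2}a$. By (i), $g(Bv)\le(1+2\varepsilon\gamma)a\le\|PBv\|$, so $Bv\in\mathcal C$. ∎

### D.3 Proof of Lemma 3

**(i)** Let $\Pi$ be the orthogonal projector onto $\ker(PV)$. Then $\|V\Pi x\|=g(V\Pi x)\le k\|x\|$. Write
$$\Delta=\big(Z-V(I-\Pi)V^\top\big)-V\Pi V^\top .$$
The second term has rank at most $r$ and norm at most $k^2$. The first has rank at most $2r^\star$ and norm at most $\|\Delta\|+k^2$. Applying (3) to both, and using $2+q\le2q$, gives the bound on $\|E\|$. The bound on $\|\Delta\|_F$ follows in the same way from $\|D\|_F\le\sqrt{r^\star}\lceil\operatorname{rank}D/r^\star\rceil\|D\|$. Finally, $\|\Delta\|\le\max\{\|Z\|,\|M\|\}\le4$, so $\|E\|\le10\eta$ and $\|R\|\le5$.

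**(ii)** By (9), $\|B-K-\alpha Z\|\le10\alpha\eta+20\alpha^2\le\varepsilon\gamma$. Also $G\succeq I$, and expanding the square gives $\|Gx\|^2\le\|x\|^2+(2\alpha+4\alpha^2)\|Vx\|^2$.

**(iii)** Since $V_{t+1}=BVG^{-1}$, Lemma 2(i) gives
$$g(V_{t+1}x)\le(1+2\varepsilon\gamma)\,g(VG^{-1}x)\le(1+2\varepsilon\gamma)k\|x\| .$$
The singular values of $K^{1/2}VG^{-1}$ are $s/(1+\alpha s^2)$, where $s\in[0,2]$ runs over those of $K^{1/2}V$. They are thus at most $2/(1+4\alpha)$. As $K+\alpha Z=(K^{1/2}+\alpha Z)K^{1/2}$,
$$\|V_{t+1}\|\le\frac{2(1+\alpha)}{1+4\alpha}+2\varepsilon\gamma\le2 .\qquad∎$$

### D.4 Proof of Lemma 4

Both parts use $\Delta P_\perp=-MP_\perp$.

**(i)** Let $s=\|P_\perp V\|$, and let $u$ be a top unit eigenvector of $P_\perp MP_\perp$. The vector $x=V^\top P_\perp u$ has norm $s$, and confinement gives
$$s^2-\theta\le\|P_\perp MP_\perp u\|-\|P\Delta P_\perp u\|=g(Vx)\le ks\le\tfrac12(k^2+s^2).$$
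So $s^2\le2\theta+k^2$, and $\|\Delta\|\le\|\Delta P\|+\|P\Delta P_\perp\|+s^2\le4\theta+k^2$.

**(ii)** Put $h=\theta+qk^2$. By (i) and Lemma 3(i), $\|E\|\le8\eta h$ and $\|R\|\le5\min\{h,1\}$. Expanding (2) gives
$$\Delta_{t+1}=K(\Delta-\alpha\Delta KM-\alpha MK\Delta)K-F,\qquad F=\alpha(EMK+KME^\top)+\alpha^2RMR^\top,$$
with $\|F\|\le(64\alpha\eta+100\alpha^2)h$. Since $K=P+P_\perp KP_\perp$ and $\Omega^2=I+P_\perp$,
$$\Delta KMP+MK\Delta P=\Delta PMP+MKP_\perp\Delta P+MK\Delta P=\Delta PMP+MK\Omega^2\Delta P .$$
Let $Y=\Omega\Delta P$, $S=PMP$, and $S'=K\Omega M\Omega K$. As $\Omega$ commutes with $K$, the last two displays give
$$\Omega\Delta_{t+1}P=(K-\alpha S')\,Y\,(P-\alpha S)-\alpha^2S'YS-\Omega FP .$$
Here $0\preceq K\preceq I$ and $0\preceq S'\preceq8I$, so $\|K-\alpha S'\|\le1$. Also $(\lambda/16)P\preceq S\preceq4P$, so $\|P-\alpha S\|\le1-\gamma/16$. Therefore
$$\theta_{t+1}\le\Big(1-\frac\gamma{16}\Big)\theta+32\alpha^2\theta+\sqrt2\,\|F\|\le\Big(1-\frac\gamma{16}\Big)\theta+\frac{\gamma h}{80}=\Big(1-\frac\gamma{20}\Big)\theta+\frac{\gamma qk^2}{80}.\qquad∎$$
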